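# Label consistency of every Hartigan optimum in overfitted $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartigan's method for $k$-means stops at a partition that cannot be improved by transferring one point. We show that enough overfitting makes *every* such partition label consistent. The data are $n$ independent draws from a positive Lipschitz density on $[0,1]^d$, with $d\ge2$ fixed. With high probability, all Hartigan optima with $L$ clusters have cluster radii at most $\varepsilon$, provided $L\ge(\log n)^C$ for $d=2$, or $L\ge n^{1-3/d+\varepsilon}$ for $d\ge3$. If up to $b$ points may be transferred together, $L\ge Cn^{C/b}$ suffices in every dimension. Here $C$ depends on $\varepsilon$ and the density. It follows that, with sufficient overfitting, the worst local optimum asymptotically refines the true labels with at most the Bayes error. No separation, initialization or approximation guarantee is assumed.

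## 1 Introduction

Zhang and Amini [12] showed that $k$-means with more centers than true clusters can recover a refinement of the true labels, even when the true clusters are not convex. Their theorems apply to algorithms that approximate the optimal cost within a constant factor. Their experiments use the method of Hartigan and Wong [5], the default in R. This is a local search, and it carries no such guarantee.

We ask whether overfitting can replace the approximation guarantee. The obstacle is that a local optimum might crowd nearly all its centers into a small region, and leave a few large clusters that mix the labels elsewhere. We prove that, for a random sample from a positive Lipschitz density on the cube, no such optimum exists once $L$ is large enough. The statement covers all optima simultaneously, so the initial partition may be chosen by an adversary who has seen the data.

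The proof has three parts.

1. A Hartigan optimum leaves a thin empty gap between neighboring clusters. Elongated clusters require gaps that a random sample does not have. This bounds aspect ratios by $O(\sqrt{\log n})$.
2. Around each center there is a quantity that decreases with the scale of observation. If some cluster is large, it decreases by at least $c/\log n$ per scale.
3. There are only $O(\log n)$ scales, so this alone gives no contradiction. However, slow decrease forces the centers to resemble a cone. Classifying the most symmetric of these cones lets us count the centers.

**Related work.** The gap between clusters was observed by Telgarsky and Vattani [10], who also showed that Hartigan optima are fixed points of Lloyd's algorithm. Lederman et al. [6] separate the two algorithms on high-dimensional Gaussian mixtures. Chains of several transfers were proposed in [4].

Qian, Zhang and Chen [9] describe the spurious local minima of population $k$-means for well-separated mixtures, including the overfitted case. For equal-weight quantization, Mérigot, Santambrogio and Sarrazin [8] give guarantees when the initial centers are well spread, and exhibit bad critical points made of strips. Extra centers are combined with random initialization in [3]. Classification based on globally optimal $k$-means partitions is treated in [7]. We know of no earlier consistency theorem for all overfitted Hartigan optima in a nonparametric model.

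Our monotone quantity is modeled on Weiss's formula for the obstacle problem [11]. The covering argument is the quantitative stratification method of Cheeger and Naber [2].

## 2 Main results

Let $d\ge2$ and $\Omega=[0,1]^d$.

**Assumption 1.** The pairs $(x_i,z_i)\in\Omega\times[K]$, $i\in[n]$, are i.i.d., and $x_1$ has a strictly positive Lipschitz density $f$ on $\Omega$.

The conditional law of the label $z_i$ is arbitrary. For example, any mixture of bounded curves or manifolds with nondegenerate Gaussian noise, conditioned to lie in the cube, satisfies the assumption.

Let $\hat z\in[L]^n$ be a partition into $L$ nonempty clusters with means $\xi_1,\dots,\xi_L$. Its cost is $\sum_i\|x_i-\xi_{\hat z_i}\|^2$.

**Definition 1.** The partition is *$b$-stable* if its cost cannot be lowered by transferring at most $b$ points from one cluster to one other cluster, leaving the first nonempty. The $1$-stable partitions are the Hartigan optima.

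The *cell* $V_\ell$ is the closed Voronoi cell of $\xi_\ell$ in $\Omega$, and its *radius* is $h_\ell=\max_{x\in V_\ell}\|x-\xi_\ell\|$. Write $\operatorname{rad}(\hat z)=\max_\ell h_\ell$. Each cluster of a stable partition lies in its cell (Lemma 1).

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there are $C,n_0$, depending only on $f$ and $\varepsilon$, such that the following holds for $n\ge n_0$ with probability at least $1-1/n$. Every Hartigan optimum with*
$$
L\ \ge\ \begin{cases}(\log n)^C,& d=2,\\ n^{1-3/d+\varepsilon},& d\ge3\end{cases}
$$
*clusters satisfies $\operatorname{rad}(\hat z)\le\varepsilon$.*

In three dimensions, any positive power of $n$ is therefore enough. The scaling $L=\sqrt{n\log n}$ considered in [12] is covered for $d\le5$. Larger transfers give an arbitrarily small exponent in every dimension.

**Theorem 2.** *Under Assumption 1, for every $\varepsilon>0$ there are $C,n_0$, depending only on $f$ and $\varepsilon$, such that the following holds for $n\ge n_0$ with probability at least $1-1/n$. For all $b\ge1$, every $b$-stable partition with $L\ge Cn^{C/b}$ clusters satisfies $\operatorname{rad}(\hat z)\le\varepsilon$.*

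In both theorems, no cluster meets two sets that are more than $2\varepsilon$ apart. Points lying in separated sets of arbitrary shape are thus perfectly refined.

For overlapping classes, we measure the distance to a refinement by
$$
\operatorname{Miss}(z,\hat z)=\min_{\omega:[L]\to[K]}\frac1n\sum_{i=1}^n1\{z_i\ne\omega(\hat z_i)\}.
$$
Let $\operatorname{Miss}^*=\min_g\mathbb P(z_1\ne g(x_1))$ be the Bayes error.

**Corollary 1.** *Under Assumption 1, let $\mathcal S_n$ be the set of $b_n$-stable partitions with at least $L_n$ clusters, where $b_n\ge1$ and $L_n\le n$. Suppose one of the following holds:*

- *$d=2$ and $\log L_n/\log\log n\to\infty$;*
- *$d\ge3$ and $L_n\ge n^{1-3/d+\gamma}$ for some fixed $\gamma>0$;*
- *$L_n\to\infty$ and $b_n\log L_n/\log n\to\infty$.*

*Then $\max_{\hat z\in\mathcal S_n}\operatorname{Miss}(z,\hat z)\le\operatorname{Miss}^*+o_P(1)$.*

## 3 Discussion

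The results of [12] are model-free. Theorem 1 needs the randomness of the sample, and fails even for evenly spaced data.

**Proposition 1.** *Let the data be a planar square grid of $n=16q^4$ points, with $q$ a positive integer, labeled by upper and lower half. There is a Hartigan optimum with $L=n^{1/4}/2$ clusters and $\operatorname{Miss}=1/2$.*

Some connectedness of the support is also needed. Take two nearby blobs and a third one far away. Make the first two a single cluster, and partition the third optimally into $L-1$ clusters. If the third blob is far enough, this is a Hartigan optimum.

We do not claim that the thresholds are sharp. In particular, for $d\ge4$ we have not shown that $L\ge n^\varepsilon$ suffices when $b=1$. The constants come partly from compactness and are not explicit. We also make no claim about approximation ratios or running time.

## 4 Proofs of the theorems

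Constants $c,C>0$ may change from line to line. They depend only on $f$, and from Lemma 4 onward also on $\varepsilon$. We write $|S|$ for Lebesgue measure and take $n$ large. The lemmas are proved in Section 6.

Set
$$
A=C_0\Big(1+\frac{\log n}{b}\Big)^{1/2},\qquad \lambda=n^{-1/d}(\log n)^{4d+4}.
$$

**Lemma 1.** *There are constants $C_0\ge2$ and $\kappa\in(0,1]$ such that the following holds with probability at least $1-1/n$. Every ball of radius $2\lambda$ contains at most $Cn\lambda^d$ data points. For every $b$ and every $b$-stable partition, the centers are distinct interior points of $\Omega$, and each cluster consists of the data points in its cell. Each cell $V$, with center $\xi$ and radius $h$, satisfies*
$$
\Big\|\frac{\int_Vxf}{\int_Vf}-\xi\Big\|\le\sqrt{\lambda h}. \tag{1}
$$
*If $h\ge\lambda$, then also*
$$
\xi-\kappa(V-\xi)\subset V\qquad\text{and}\qquad B(\xi,h/A)\subset V. \tag{2}
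$$

The rest of the argument is deterministic and takes place on this event.

Extend $f$, the centers and the cells to $\mathbb R^d$ by repeated reflection in the faces of the cube. The extended $f$ is Lipschitz and bounded between positive constants. The extended cells are the Voronoi cells of the extended centers, and they satisfy (1) and (2).

Fix a center $o\in\Omega$ whose cell has radius $h_o$, and put $r_o=\max(h_o,\lambda)$. For a scale $s\ge r_o$, translate $o$ to the origin and divide all lengths by $s$. In these coordinates let

- $\xi=\xi(x)$ be the center nearest to $x$, and $y=x-\xi$;
- $h$ be the radius of the cell of $x$;
- $f_s(x)=f(o+sx)$.

Our main tool is the convex function
$$
u(x)=\max_{\xi'}\Big(\langle x,\xi'\rangle-\tfrac12\|\xi'\|^2\Big)=\tfrac12\|x\|^2-\tfrac12\|y\|^2,
$$
where the maximum runs over all centers. Let $\sigma=\sigma(x)$ be the oscillation of $u$ on the cell of $x$. Define the following functions of $s$:
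$$
\begin{aligned}
\Phi&=\int e^{-u}f_s, & E&=\int\big(e^{-u}-e^{-\|x\|^2/2}\big)f_s,\\
J&=\int\min(\sigma,\sigma^2)\,e^{-u},\qquad & H&=\max\{\|x\|:u(x)\le1\}.
\end{aligned}
$$
The excess $E\ge0$ measures how poorly the centers cover space at scale $s$ around $o$. Note that $E\le\Phi\le E+C$. The next lemma shows that $E$ is nearly decreasing, with dissipation $J$.

**Lemma 2.** *There is $c_0>0$ such that, for $s\ge r_o$:*

*(a) $\|x\|\le H(1+u)$, $\ h\le CH(1+\|\xi\|^2)$, $\ cH\le\Phi\le CH^d$ and $H\le CA$.*

*(b) If $sH\le c_0$, then*
$$
sE'(s)\le-cJ+CsHE+C\Phi\sqrt{H\lambda/s}.
$$

*(c) If $sH$, $H\lambda/s$ and $1/H$ are all at most $c_0$, then $J\ge c\,\Phi$.*

**Lemma 3.** *Consider a sequence of samples, stable partitions, centers $o$ and scales $s\ge r_o$. Suppose that $s\to0$, $\lambda/s\to0$, $J\to0$, and that $E$ stays in a compact subset of $(0,\infty)$.*

*Along a subsequence, $\|y\|\to\operatorname{dist}(x,\Gamma)$ locally uniformly, where $\Gamma\ne\mathbb R^d$ is a closed cone with vertex $0$. The limit of $u$ is positive away from $0$.*

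*If $\Gamma$ is invariant under translations along a $(d-2)$-dimensional subspace, then it is the product of that subspace with $k\ge3$ equally spaced rays in the orthogonal plane, and*
$$
\widetilde E:=\frac{E}{(2\pi)^{d/2}f(o)}\ \longrightarrow\ \frac k\pi\tan\frac\pi k-1 . \tag{3}
$$

**Lemma 4.** *There are $p,\eta,M>0$, depending only on $f$ and $\varepsilon$, with the following property. If a $b$-stable partition has $\operatorname{rad}(\hat z)>\varepsilon$, then for every center $o\in\Omega$ and every $s\in I_o:=[A^pr_o,A^{-p}]$,*
$$
\eta\le E\le M,\qquad J\ge\eta/A^2,\qquad sE'(s)\le-cJ .
$$

*Proof of Theorem 2.* Suppose $\operatorname{rad}(\hat z)>\varepsilon$. On $I_o$, the excess stays in $[0,M]$ and decreases at rate at least $c/A^2$ in $\log s$. Hence $A^{-2p}/r_o\le e^{CA^2}$, which also holds if $I_o$ is empty. So $r_o\ge e^{-CA^2}$ for every center.

If all cells have radius at least $\lambda$, then by (2) each contains a ball of radius $e^{-CA^2}/A$. Otherwise $\lambda\ge e^{-CA^2}$, and $L\le n\le\lambda^{-2d}$. In both cases $L\le e^{CA^2}$, which is less than $C'n^{C'/b}$ for a suitable $C'$. $\square$

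*Proof of Theorem 1.* Now $b=1$ and $A^2\asymp\log n$. We suppose $\operatorname{rad}(\hat z)>\varepsilon$ and bound $L$.

*Step 1: most scales are regular.* Let $\Theta_\alpha$ be the open $\alpha$-neighborhood of the set of limits in (3), over all $k\ge3$. These limits form a convergent sequence, so $|\Theta_\alpha|\to0$ as $\alpha\to0$.

Call $s\in I_o$ *regular* for $o$ if $J\le\delta$ and, when $d\ge3$, also $\widetilde E\notin\Theta_\alpha$. By Lemma 4, $\int_{I_o}J\,ds/s\le C$ and $s\widetilde E'\le-c/\log n$. The irregular scales in $I_o$ therefore have $ds/s$-measure at most
$$
C/\delta+C|\Theta_\alpha|\log n . \tag{4}
$$
The second term is absent when $d=2$.

*Step 2: regular centers are aligned.* Let $q=\max(d-3,0)$, and fix $\theta\in(0,1/2]$ and $\alpha>0$. We claim that the following holds for small $\delta$ and large $n$. In any ball of radius $t$, the centers having a regular scale in $[t,2t]$ lie within $\theta t$ of some $q$-dimensional affine subspace.

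If not, there are counterexamples with $\delta\to0$ and $n\to\infty$. In each, choose $q+2$ such centers, each farther than $\theta t$ from the affine span of its predecessors. Apply Lemma 3 at each of them, and view the limits in the coordinates of the first.

The limit $\Gamma$ is a cone about $q+2$ affinely independent points. Composing dilations about these points shows that $\Gamma$ is invariant under translations along a subspace of dimension $q+1$. For $d\ge3$ this dimension is $d-2$, and (3) contradicts $\widetilde E\notin\Theta_\alpha$. For $d=2$, Lemma 3 says that $\Gamma$ consists of $k\ge3$ rays, and such a set is not invariant along a line. This proves the claim.

*Step 3: covering.* For each of the $O(\log n)$ values $r\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $r\le\sqrt d$, let $Z_r$ be the set of centers in $\Omega$ with $r\le r_o<2r$.

A ball of radius $r$ contains at most $(\log n)^C$ members of $Z_r$. Indeed, those with $h_o\ge\lambda$ are $r/A$-separated by (2). The others occur only when $r=\lambda$, and each of them has a data point of its own within distance $\lambda$.

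Let $T\ge0$ be the least integer with $\theta^T\le r$. Call an index $0\le j<T$ *bad* for $o\in Z_r$ in either of two cases:

- $[\theta^j,2\theta^j]$ is not contained in $[2A^pr,A^{-p}]$. There are $O(\log\log n)$ such indices, and they do not depend on $o$.
- It is contained in that interval but has no regular scale for $o$. The number of these indices is at most a constant times (4).

Group the members of $Z_r$ by their sets of bad indices. Cover each group by balls of radius $\theta^j$, successively for $j=0,\dots,T$. At a bad index, each ball is replaced by at most $C_d\theta^{-d}$ smaller ones, where $C_d$ depends only on $d$. At any other index, Step 2 shows that $C_d\theta^{-q}$ suffice, and that one suffices if $q=0$.

For $d=2$, take $\theta=1/2$. There are at most $(T+1)^C$ groups, and each is covered by $C^{\log\log n}$ balls of radius $r$. Thus $L\le(\log n)^C$.

For $d\ge3$ there are at most $2^T$ groups. If $T_{\rm bad}$ bounds the number of bad indices, then
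$$
|Z_r|\le(\log n)^C\,(2C_d)^T\,\theta^{-(d-3)T}\,\theta^{-3T_{\rm bad}},\qquad \theta^{-T}\le n^{1/d}/\theta .
$$
First choose $\theta$ so that $(2C_d)^T\le n^{\varepsilon/3}$ for large $n$. Then choose $\alpha$ so that, for any fixed $\delta$, we have $\theta^{-3T_{\rm bad}}\le n^{\varepsilon/3}$ for large $n$. Finally take $\delta$ from Step 2. Summing over $r$ gives $L<n^{1-3/d+\varepsilon}$. $\square$

## 5 Remaining proofs

*Proof of Corollary 1.* Let $g$ be a Bayes rule and fix $\alpha>0$. Choose compact sets $S_k\subset\{g=k\}$ whose union has probability at least $1-\alpha$. They are disjoint, so their mutual distances exceed $2\varepsilon$ for all small $\varepsilon$.

By Theorem 1 or 2, with probability tending to one, no cluster of any $\hat z\in\mathcal S_n$ meets two of these sets. Give a cluster the label $k$ if it meets $S_k$, and label the other clusters arbitrarily. Then, for all $\hat z\in\mathcal S_n$,
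$$
\operatorname{Miss}(z,\hat z)\le\frac1n\sum_i1\{x_i\notin S_{z_i}\}.
$$
The right side converges in probability to a number at most $\operatorname{Miss}^*+\alpha$. $\square$

*Proof of Proposition 1.* Use unit spacing, so that the grid has $N=4q^2$ rows. Cut it into $q$ vertical strips of $4q$ columns, each containing $m=4qN$ points.

Let $D$ and $D'$ be the squared distances from a point to its own center and to another center. Stability requires $\frac m{m-1}D\le\frac m{m+1}D'$, that is, $2D\le(m-1)(D'-D)$. This holds because $2D\le N^2$ and $D'-D\ge4q$, while $4q(m-1)=4N^2-4q$. Each strip contains equally many points of the two labels. $\square$

## 6 Proofs of the lemmas

### Proof of Lemma 1

Let $N(S)$ count the data points in $S$, and write $P(S)=\int_{S\cap\Omega}f$. Ellipsoids form a VC class. The relative Vapnik–Chervonenkis inequalities [1, Section 5.1] therefore give, with probability at least $1-1/(2n)$,
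$$
\tfrac12nP(S)-C\log n\le N(S)\le2nP(S)+C\log n
$$
for all ellipsoids $S$. By John's theorem, a convex body lies between an ellipsoid and its $d$-fold dilate. Hence
$$
cn|S|-C\log n\le N(S)\le Cn|S|+C\log n\qquad\text{for all convex }S\subset\Omega. \tag{5}
$$
This includes the bound for balls of radius $2\lambda$.

Put $\ell_0=(\log n/n)^{1/d}$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2n)$ all dyadic cubes $S\subset\Omega$ of side $\ell\ge\ell_0$ satisfy
$$
|N(S)-nP(S)|\le C(\ell_0/\ell)^{d/2}\,n|S|. \tag{6}
$$
Almost surely the data points are distinct and interior to $\Omega$. We work on the intersection of these events.

Suppose a set $S$ of $k$ points is transferred from a cluster with mean $\xi$ and size $m$ to one with mean $\xi'$ and size $m'$. The cost changes by
$$
\sum_{x\in S}\big(\|x-\xi'\|^2-\|x-\xi\|^2\big)-\frac{\|\sum_S(x-\xi)\|^2}{m-k}-\frac{\|\sum_S(x-\xi')\|^2}{m'+k}. \tag{7}
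$$
For $k=1$ and $m\ge2$, stability therefore says
$$
\frac m{m-1}\|x-\xi\|^2\le\frac{m'}{m'+1}\|x-\xi'\|^2 . \tag{8}
$$
Since the data points are distinct, it follows that the centers are distinct and that each point is strictly closest to its own center.

Below, $V$ is a cell with center $\xi$, radius $h$ and $m$ data points, and $x^*\in V$ satisfies $\|x^*-\xi\|=h$.

*Step 1: long cells contain many points.* Let $t=h/(10m)$, and suppose a data point $x\in B(x^*,t)$ belongs to another cluster. Every center is at distance at least $h-t$ from $x$, so that cluster is not a singleton. Applying (8) to the transfer of $x$ into the cluster of $\xi$ gives
$$
(h-t)^2\le\frac m{m+1}(h+t)^2.
$$
This is false, because $\big(\frac{h-t}{h+t}\big)^2\ge1-\frac{0.4}m$.

So all data points in $B(x^*,t)$ lie in $V$, and (5) yields $n(h/m)^d\le C(m+\log n)$. Put $\lambda_1=n^{-1/d}\log^4n$. We conclude that
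$$
h\ge\lambda_1\quad\Longrightarrow\quad m\ge\log^2n\ \text{ and }\ m\asymp n|V| .
$$

*Step 2: the first inclusion in (2).* Let $h\ge\lambda_1$. For a unit vector $v$, let $[-a_-,a_+]$ be the range of $\langle x-\xi,v\rangle$ on $V$. Contract $V$ by the factor $1/2$ toward a point attaining $a_+$. By (5), the contracted set contains at least $cm$ data points.

On these points, the nonnegative function $\langle x-\xi,v\rangle+a_-$ is at least $a_+/2$. Its mean over the cluster is $a_-$, so $a_-\ge\kappa a_+$. As $v$ is arbitrary, the inclusion follows.

*Step 3: the second inclusion in (2).* Let $h\ge\lambda_1$ and $\rho=\operatorname{dist}(\xi,\partial V)$. By Step 2, $\rho>0$ and $V$ lies in a slab of width $(1+1/\kappa)\rho$. Hence $1\le m\le Cn\rho h^{d-1}$, and so $h/\rho\le Cnh^d$.

Among the cells with $h\ge\lambda_1$, choose one that maximizes
$$
(h/\rho)\min(1,h/\lambda). \tag{9}
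$$
It suffices to bound this maximum by $A$. If $h\le4\lambda_1$, it is at most $Cn\lambda_1^{d+1}/\lambda=C$. Put $w=\sqrt d\,(1+1/\kappa)\rho$. If $w>h/(8\sqrt d)$, the maximum is again at most $C$. We may therefore assume that $h\ge4\lambda_1$ and $w\le\min(h,1)/8$.

There is a coordinate direction $v$ in which all chords of $V$ have length at most $w$. Choose its sign so that the face of $\Omega$ with outer normal $v$ is at distance at least $1/2$ from $\xi$.

Contract $V$ by the factor $1/8$ toward $x^*$, and then by $1/2$ toward $\xi$. Call the result $U_0$. It has volume $16^{-d}|V|$ and lies within $h/8$ of $(\xi+x^*)/2$. Thus every $x$ within distance $w$ of $U_0$ satisfies
$$
\langle x-\xi,\;x^*-\xi\rangle/h\ge h/4. \tag{10}
$$

Starting at $x\in U_0$, move in direction $v$ until $V$ is left, at time $t(x)\le w$. Since $U_0\subset\xi+\frac12(V-\xi)$, the hyperplane of the exit facet is within $2w$ of $\xi$. By the choice of $v$, it is not a face of $\Omega$. It is therefore the bisector between $\xi$ and a center $\xi'$ with $\|\xi'-\xi\|\le4w$.

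By (10), applied at the exit point, the cell of $\xi'$ has radius at least $h/4\ge\lambda_1$. By the maximality of (9), that cell contains $B(\xi',\rho/16)$. These balls have disjoint interiors, so at most $C$ different centers $\xi'$ occur.

The function $t$ is a minimum of affine functions. So there is one center $\xi'$ and a convex set $U\subset U_0$, with $|U|\ge c|V|$, on which $t$ is the time to reach the bisector with $\xi'$.

Let $\tau=C_1(\log n)/m<1$. The affine map $x\mapsto x+(1-\tau)t(x)v$ sends $U$ to a convex subset of $V$ of volume $\tau|U|$. This subset lies within $\tau w$ of the bisector, so on it
$$
\|x-\xi'\|^2-\|x-\xi\|^2\le8\tau w^2 .
$$
If $C_1$ is large, (5) shows that it contains at least $k=\min(b,\lceil\log n\rceil)$ data points, and $k<m$.

Transfer $k$ of these points to $\xi'$. By stability, (7) and (10),
$$
\frac{k^2h^2}{16m}\le8k\tau w^2 .
$$
Hence $(h/\rho)^2\le C(\log n)/k\le A^2$, provided $C_0$ is large.

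*Step 4: the bound (1).* It is trivial if $h\le\lambda$. Otherwise, tile $\Omega$ by dyadic cubes of side $\ell\asymp\sqrt{\ell_0h}$. By (2), the cubes meeting $\partial V$ lie between the dilates of $V$ about $\xi$ with factors $1\pm CA\ell/h$. Their total volume is at most $CA(\ell/h)|V|$.

Apply (6) to these cubes and to the interior ones. Using $d\ge2$, we get
$$
\Big\|\frac1n\sum_{x_i\in V}(x_i-\xi)-\int_V(x-\xi)f\Big\|\le C|V|\big(A\ell+h(\ell_0/\ell)^{d/2}\big)\le CA\sqrt{\ell_0h}\,|V|.
$$
The sum on the left is zero, and $A^2\ell_0=o(\lambda)$. This gives (1). $\square$

### Proof of Lemma 2

Since $0$ is a center, $0\le u\le\|x\|^2/2$ and $\|y\|\le\|x\|$. On each cell,
$$
\nabla u=\xi,\qquad u=\tfrac12\|\xi\|^2+\langle\xi,y\rangle,\qquad|\langle\xi,y\rangle|\le\sigma,\qquad\langle x,\nabla u\rangle-2u=-\langle\xi,y\rangle. \tag{11}
$$
In the rescaled coordinates, (2) applies whenever $h\ge\lambda/s$, and in particular whenever $h\ge1$.

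*Part (a).* Convexity and $u(0)=0$ give $\|x\|\le H(1+u)$, and hence $\Phi\le CH^d$. The convex set $\{u\le1\}$ contains $B(0,\sqrt2)$ and a point of norm $H$, so $\Phi\ge cH$.

If $h\ge1$, then $u(\xi-\kappa y)\ge0$ and (2) give $\langle\xi,y\rangle\le\|\xi\|^2/(2\kappa)$. Thus
$$
u\le C\|\xi\|^2\quad\text{on the cell}. \tag{12}
$$
It follows that $h\le CH(1+\|\xi\|^2)$, which is also true if $h<1$.

Suppose $H\ge6$. Take $x^*$ with $\|x^*\|=H$ and $u(x^*)=1$, and write $x^*/2=\xi_0+y_0$, where $\xi_0$ is a nearest center. From $u(x^*/2)\ge0$ we get $\langle x^*,\xi_0\rangle\ge\|\xi_0\|^2$, so $1=u(x^*)\ge\|\xi_0\|^2/2$. Hence $\|y_0\|\ge H/4>1$.

The cell of $0$ has radius at most $1$, so $\xi_0\ne0$. Then (2) gives $H/4\le A\|\xi_0\|\le\sqrt2A$. This proves (a).

We record two further estimates. First, $u\le C$ at $\xi_0+y_0$ and at $\xi_0-\kappa y_0$, by (12). Apply $\langle x,\xi\rangle\le u(x)+\|\xi\|^2/2$ at these two points, with $\xi$ any center. For $v=y_0/\|y_0\|$ we obtain
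$$
|\langle\xi,v\rangle|\le C(1+\|\xi\|^2)/H\qquad\text{for all centers }\xi,\text{ if }H\ge6. \tag{13}
$$

Second, let $\beta$ be the $f_s$-centroid of the cell minus its center. By (1) and (a),
$$
\|\beta\|\le\sqrt{\lambda h/s}\le C\sqrt{H\lambda/s}\,(1+\|\xi\|).
$$
Since $\|\xi\|^2\le2\langle x,\nabla u\rangle$, integration by parts gives $\int\|\xi\|^2e^{-u}\le2d\int e^{-u}$. Therefore
$$
\int(1+\|\xi\|)\|\beta\|\,e^{-u}\le C\Phi\sqrt{H\lambda/s}. \tag{14}
$$

*Part (b).* We differentiate $E$ in two ways. At a fixed rescaled point, $s\,\partial_su=\langle x,\nabla u\rangle-2u$. By (11),
$$
sE'=\int\langle\xi,y\rangle e^{-u}f_s+\int\big(e^{-u}-e^{-\|x\|^2/2}\big)\langle x,\nabla f_s\rangle. \tag{15}
$$
Alternatively, write $E=\int f_s\int_u^{\|x\|^2/2}e^{-t}\,dt\,dx$, and differentiate after substituting the unscaled variables $sx$ and $s^2t$. This gives
$$
sE'=\int f_s\int_u^{\|x\|^2/2}(2t-d-2)e^{-t}\,dt\,dx .
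$$
For $t\ge u$ we have $|\langle x,\nabla f_s\rangle|\le CsH(1+t)f_s$. So the second integral in (15) is at most
$$
CsH\big(sE'+(d+4)E\big). \tag{16}
$$

For the first integral, fix a cell $V$. Let $\mathbb E_V$ denote expectation under the density proportional to $f_s$ on $V$. The variable $\zeta=-\langle\xi,y-\beta\rangle$ has mean zero and oscillation $\sigma$.

Contracting $V$ by the factor $1/4$ toward a point with $|\zeta|\ge\sigma/2$ shows that $\mathbb E_V|\zeta|\ge c\sigma$. Since $\zeta$ is centered and $|\zeta|\le\sigma$, we have $\zeta\ge c\sigma$ with probability at least $c$. By convexity of the log moment generating function,
$$
\frac{\mathbb E_V\,\zeta e^\zeta}{\mathbb E_V\,e^\zeta}\ \ge\ \log\big(1+\mathbb E_V[e^\zeta-1-\zeta]\big)\ \ge\ c\min(\sigma,\sigma^2).
$$
On $V$, the weight $e^{-u}$ is proportional to $e^\zeta$. Thus
$$
\int_V\langle\xi,y\rangle e^{-u}f_s\le\big(\langle\xi,\beta\rangle-c\min(\sigma,\sigma^2)\big)\int_Ve^{-u}f_s .
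$$
Sum over the cells and use (14). For small $c_0$, the term $sE'$ in (16) can be moved to the left side of (15). This proves (b).

*Part (c).* Take $c_0\le1/6$ and $v$ as in (13). Since $2u(x)\le u(2x)$, we have $\int e^{-2u}f_s\ge c\Phi$. Integration by parts along $v$ gives
$$
c\,\Phi\le2\int\langle x,v\rangle\langle\xi,v\rangle e^{-2u}f_s+CsH\Phi . \tag{17}
$$
By (11) and (13), $|\langle\xi,v\rangle|\le C(1+u+\sigma)/H$. Since also $\|x\|\le H(1+u)$, the cells with $\sigma>1$ contribute at most $CJ$ to the integral.

On a cell with $\sigma\le1$ we have $e^{-2u}=e^{-\|\xi\|^2}(1+O(\sigma))$. Hence
$$
\Big|\int_V\langle y,v\rangle e^{-2u}f_s\Big|\le C\int_V\big(\|\beta\|+\sigma\|y\|\big)e^{-2u}.
$$
Writing $x=\xi+y$, we see that this cell contributes at most $C\int_V(H^{-2}+\|\beta\|+\sigma)e^{-u}$.

By (14) and the Cauchy–Schwarz inequality, (17) becomes
$$
c\le C\Big(H^{-2}+sH+\sqrt{H\lambda/s}+J/\Phi+\sqrt{J/\Phi}\Big).
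$$
For small $c_0$, this forces $J\ge c\Phi$. $\square$

### Proof of Lemma 3

Since $E$ is bounded, so is $H$. The functions $\|y\|$ are $1$-Lipschitz and vanish at $0$. Along a subsequence they converge to the distance from a closed set $\Gamma$, and $f_s$ converges locally uniformly to a positive constant.

Then $u\to u_\infty=\frac12\|x\|^2-\frac12\operatorname{dist}(x,\Gamma)^2$. By convexity, $\xi=\nabla u$ converges almost everywhere to $\nabla u_\infty$, which is the nearest-point projection $\Pi$ onto $\Gamma$.

Since $J\to0$, we have $\sigma\to0$ in $L^1_{\rm loc}$. By (11), $u_\infty$ is homogeneous of degree two, so $\Gamma$ is a cone. The bound $\|x\|\le H(1+u)$ passes to the limit, and with homogeneity it shows that $u_\infty>0$ away from $0$. The same bound justifies dominated convergence:
$$
\widetilde E\to(2\pi)^{-d/2}\int e^{-u_\infty}-1 .
$$
This limit is positive by assumption, so $\Gamma\ne\mathbb R^d$.

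For continuous, compactly supported $\psi$, we have $\int\psi(\xi)\,y\,f_s=\int\psi(\xi)\,\beta\,f_s$. By Lemma 2(a), the cells involved lie in a fixed ball. By (1), $\beta\to0$ uniformly on them. Therefore
$$
\int\psi(\Pi x)\,(x-\Pi x)\,dx=0 . \tag{18}
$$
This says that a locally finite vector measure vanishes. It therefore extends to bounded Borel $\psi$ with bounded support.

Now suppose $\Gamma=\mathbb R^{d-2}\times\Gamma'$. The complement of the planar cone $\Gamma'$ is a nonempty union of open sectors. Each has angle less than $\pi$, because $u_\infty>0$ away from $0$.

Take a sector of angle $\phi>0$ and one of its boundary rays. Let $\phi'$ be the angle of the sector on the other side of this ray, with $\phi'=0$ if there is none. The points that project to the point at distance $t$ along the ray form the perpendicular segment $[-t\tan(\phi'/2),\,t\tan(\phi/2)]$. Applying (18) to a bounded piece of the ray, times a cube in $\mathbb R^{d-2}$, gives $\phi'=\phi$.

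Continuing around the origin, we find that $\Gamma'$ consists of $k\ge3$ equally spaced rays. Finally,
$$
(2\pi)^{-d/2}\int e^{-u_\infty}=\frac k{2\pi}\int_0^\infty2t\tan(\pi/k)\,e^{-t^2/2}dt=\frac k\pi\tan\frac\pi k .\qquad\square
$$

### Proof of Lemma 4

Recall that $A\ge2$. Increasing $p$ shrinks $I_o$, so it preserves the bounds already proved.

*Lower bound on $E$.* When $E\le1$, both $\Phi$ and $H$ are bounded. By Lemma 2(b), there is $s_1>0$, depending only on $f$, such that
$$
E'\le CE+C\sqrt\lambda\,s^{-3/2}\qquad\text{whenever }E\le1\text{ and }r_o\le s\le s_1 .
$$
Suppose $E(s_0)<\eta$ for some $s_0\in I_o$. If $\eta$ is small and $p$ is large, Gronwall's inequality keeps $E$ below $1$ on $[s_0,s_1]$ and gives $E(s_1)\le C(\eta+A^{-p/2})$.

On the other hand, some point of $\Omega$ is farther than $\varepsilon$ from every center. Since
$$
e^{-u}-e^{-\|x\|^2/2}\ge\tfrac12\|y\|^2e^{-\|x\|^2/2},
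$$
integrating over the ball of unscaled radius $\varepsilon/2$ about that point gives $E(s_1)\ge c\varepsilon^{d+2}$. The two bounds are incompatible for small $\eta$ and large $p$.

*Upper bound on $E$.* Since $H\le CA$, choosing a constant $p_1$ large makes $sH$ and $H\lambda/s$ as small as we wish on $[A^{p_1}r_o,A^{-p_1}]$. Since $E\le CH^d$, there is $M$ such that $E\ge M$ implies $H\ge1/c_0$.

By Lemma 2(b) and (c), $sE'\le-cE$ on this interval whenever $E\ge M$. At the left endpoint, $E\le CA^d$. Hence $E\le M$ on $I_o$ if $p$ is large enough.

*Lower bound on $J$.* We claim that $A^2J$ is bounded below on $I_o$ for some $p$. Otherwise there is a sequence of examples with $p\to\infty$ and $A^2J\to0$. Lemma 3 applies to this sequence.

Take a closed ball disjoint from the limit cone $\Gamma$. On this ball, $\|y\|$ and $u$ are eventually bounded below by a positive constant. So are $h\ge\|y\|$ and $\|\xi\|\ge u/\|x\|$. Since $\lambda/s\to0$, (2) applies and gives
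$$
\sigma\ge2\|\xi\|h/A\ge c'/A
$$
on the ball. Then $A^2J$ is bounded below along the sequence, a contradiction. After decreasing $\eta$, we have $J\ge\eta/A^2$.

*Monotonicity.* On $I_o$, the quantities $E$, $\Phi$ and $H$ are now bounded. The two error terms in Lemma 2(b) therefore total at most $CA^{-p/2}$. Since $J\ge\eta/A^2$, a final increase of $p$ absorbs them into $-cJ$. $\square$

## References

[1] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[2] J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Inventiones Mathematicae*, 191:321–339, 2013.

[3] S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *Journal of Machine Learning Research*, 8:203–226, 2007.

[4] I. S. Dhillon, Y. Guan and J. Kogan. Iterative clustering of high dimensional text data augmented by local search. In *IEEE International Conference on Data Mining*, 2002.

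[5] J. A. Hartigan and M. A. Wong. A k-means clustering algorithm. *Journal of the Royal Statistical Society, Series C*, 28(1):100–108, 1979.

[6] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[7] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24(2):687–706, 1996.

[8] Q. Mérigot, F. Santambrogio and C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. arXiv:2106.07911, 2021.

[9] W. Qian, Y. Zhang and Y. Chen. Structures of spurious local minima in k-means. arXiv:2002.06694, 2020.

[10] M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, 2010.

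[11] G. S. Weiss. A homogeneity improvement approach to the obstacle problem. *Inventiones Mathematicae*, 138:23–50, 1999.

[12] L. Zhang and A. A. Amini. Label consistency in overfitted generalized k-means. In *Advances in Neural Information Processing Systems 34*, 2021.
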